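\documentclass[12pt]{amsart}
\usepackage{a4wide,amssymb,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\osc}{osc}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}

\title{Microscopic shapes of the Coulomb gas and obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Coulomb gas in dimension $d\ge2$ when the mean-field inverse temperature $\beta$ tends to $\infty$ at any rate, which includes fixed microscopic temperature and ground states. We zoom in, at the larger of the interparticle distance and $\beta^{-1/2}$, on a point where the $C^2$ confining potential has positive Laplacian. With no assumption on the droplet, we prove that almost surely every limit fills the whole space, or fills a solid paraboloid (half-spaces and cylinders included), or stays near a proper subspace, with errors $R^{o(1)}$ at distance $R$. At all these temperatures, each paraboloid is obtained from quadratic potentials depending on the number of particles. Where the droplet has positive density at all scales, we also bound the electric potential logarithmically, down to the microscopic scale and up to the boundary. The classification rests on a Liouville theorem for functions which solve the obstacle problem up to logarithmic errors.
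\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Let $d\ge2$ and let $\g$ be the Coulomb kernel, normalized by $-\Delta\g=\delta_0$. Thus $\g=-\frac1{2\pi}\log|x|$ if $d=2$, and $\g$ is a positive multiple of $|x|^{2-d}$ otherwise. A Coulomb gas of $N$ particles in a potential $V$ has energy and law
\be\label{gibbs}
\mathcal H_N=\frac12\sum_{i\ne j}\g(x_i-x_j)+N\sum_{i=1}^NV(x_i),\qquad
d\P=\frac1Z\exp\Big(-\frac\beta N\mathcal H_N\Big)dx_1\dots dx_N .
\ee
We take $\beta\in[1,\infty]$. For $\beta=\infty$, $\P$ stands for any probability measure carried by the minimizers of $\mathcal H_N$. In this normalization a fixed microscopic temperature corresponds to $\beta$ of order $N^{2/d}$.

When $N$ and $\beta$ are large, the particles are distributed according to the equilibrium measure $\mu_\infty$. For a suitable constant $c_\infty$, the function $\zeta=\g*\mu_\infty+V-c_\infty$ solves the obstacle problem
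\be\label{op}
\zeta\ge0,\qquad \Delta\zeta=\Delta V\,\1_{\{\zeta>0\}},
\ee
and $\mu_\infty=\Delta V\,\1_\Sigma$, where $\Sigma=\{\zeta=0\}$ will be called the droplet. Armstrong and Serfaty \cite{AS} compared $\mu_\infty$ with the thermal equilibrium measure $\mu_\beta$, which is the mean-field approximation of \eqref{gibbs}. For a nondegenerate droplet with $C^{1,1}$ boundary, they showed by the maximum principle that the two potentials differ by $O(1/\beta)$, and that $\mu_\beta$ has a boundary layer of width $\beta^{-1/2}$. The smallest scale on which the gas can have a shape is therefore
\[
\ell:=\max\big(N^{-1/d},\beta^{-1/2}\big),
\]
and we are interested in the measures
\be\label{defnu}
\nu_N:=\frac1{N\ell^d}\sum_{i=1}^N\delta_{y_i},\qquad y_i:=\frac{x_i-z}{\ell}.
\ee
The droplet may have cusps, thin necks or tiny components near $z$, and $V$ and $z$ may vary with $N$. We ask which regions of $\R^d$ a limit of $\nu_N$ can occupy.

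In the bulk the answer is the whole space, by the local laws of \cite{Le,BBNY} and their microscopic version in \cite{AS2}. These results stop well before the boundary layer. Thoma \cite{Th1,Th2} proved upper bounds on the density which hold everywhere, as well as confinement near a regular droplet. In the plane and at very low temperature, equidistribution up to a regular boundary is proved in \cite{AR}. More is known for the determinantal gas in the plane: one finds a half-plane at the boundary of a smooth droplet \cite{AKM,HW}, and degenerating quadratic potentials produce strips \cite{FKS} and parabolas \cite{Be}. These results use the determinantal structure, and we are not aware of a classification of the possible regions at general temperature or in higher dimension.

For a continuous fluid at zero temperature, the question becomes that of classifying the solutions of
\be\label{op1}
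U\ge0,\qquad \Delta U=\1_{\{U>0\}}
\ee
in $\R^d$. After work of Sakai \cite{Sa} and of Eberle, Shahgholian and Weiss \cite{ESW}, this was completed by Eberle, Figalli and Weiss \cite{EFW}: a contact set $\{U=0\}$ with nonempty interior is a convex quadric. Our aim is to show that this rigidity survives both the discreteness of the charges and thermal noise.

The starting point is the comparison argument of \cite[Section 3]{AS}. It uses very little about $\mu_\beta$, namely that almost no charge sits where the total potential is far above its minimum. We show that the gas itself has this property in each ball separately, with an error that is logarithmic in the radius and independent of $N$. The potential of the gas is then close to a solution of the obstacle problem in every ball. The solution changes with the ball, and the potential has no convexity or monotonicity, so the main task is to find one global solution which serves at all scales.

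\subsection{Assumptions and results}
All potentials are assumed to satisfy
\be\label{assV}
V\in C^2(\R^d),\qquad \lim_{|x|\to\infty}\frac{V(x)}{\log|x|}=+\infty .
\ee
By a \emph{paraboloid} we mean the image under a rigid motion of a set
\be\label{parab}
\{y\in\R^d:\ y_d\ge Q(y_1,\dots,y_{d-1})\},
\ee
where $Q$ is a nonnegative quadratic form. Half-spaces ($Q=0$) and cylinders over paraboloids of lower dimension are included. A nondecreasing function $\rho:[0,\infty)\to[1,\infty)$ is called \emph{subpolynomial} if $\rho(R)=O(R^\ep)$ as $R\to\infty$ for every $\ep>0$.

\begin{theo}\label{th1}
Let $\beta_N\in[1,\infty]$ tend to $\infty$ as $N\to\infty$.

\smallskip\noindent{\rm(1)} Let $V_N$ satisfy \eqref{assV} and let $z_N\in\R^d$. Assume that for some constants $a_0,a_1>0$,
\be\label{assloc}
\Delta V_N\le a_1\ \text{ in }B_1(z_N),\qquad \Delta V_N(z_N+\ell_N\,\cdot)\to a_0\ \text{ locally uniformly.}
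\ee
Then the measures \eqref{defnu} are tight for the vague topology. Let $\nu$ be a subsequential limit in law. Almost surely there are a subpolynomial function $\rho$ and a set $K$, which is either a paraboloid or a linear subspace (possibly $\{0\}$ or $\R^d$), such that
\be\label{conf}
\nu\big(\{y:\ \dist(y,K)>\rho(|y|)\}\big)<\infty
\ee
and
\be\label{fill}
\big|\nu(B_r(y))-a_0|K\cap B_r(y)|\big|\le\rho(R)\,r^{d-1}\quad\text{whenever }B_r(y)\subseteq B_R,\ r\ge\rho(R).
\ee
If $K$ is a hyperplane, there is moreover $\sigma\in[0,\infty)$ such that
\be\label{surf}
\lim_{R\to\infty}R^{1-d}\int\varphi(y/R)\,d\nu(y)=\sigma\int_K\varphi\qquad\text{for all }\varphi\in C_c(\R^d).
\ee

\noindent{\rm(2)} Conversely, let $K$ be any paraboloid. There are quadratic potentials $V_N$ with $\Delta V_N=1$ such that, for $z_N=0$, every subsequential limit almost surely satisfies \eqref{conf} and \eqref{fill} with this $K$, with $a_0=1$ and some subpolynomial $\rho$.
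\end{theo}

Assumption \eqref{assloc} holds for a fixed $V$ as soon as $z_N\to z$ with $\Delta V(z)>0$, whatever the droplet looks like. It also allows double scaling limits. The error $\rho(R)$ is much smaller than the width of a paraboloid at height $R$, which is at least of order $\sqrt R$. Thus a limit can never fill a wedge, a cone, a hyperboloid, or the exterior of a paraboloid.

Ellipsoids and elliptic cylinders, which appear in \cite{EFW}, lie at bounded distance from a subspace and are recorded as such in Theorem~\ref{th1}. We do not describe the density along a subspace of codimension two or more. The set $K$ is allowed to be random, and we do not identify the law of $\nu$ given $K$.

Where the droplet is thick we have a quantitative statement at finite $N$. It is a counterpart for the gas of the potential estimate of \cite{AS}. We write $\chi_s=|B_s|^{-1}\1_{B_s}$, and $\tilde\mu$ for the measure with density $\mu_\infty(z+\ell\,\cdot)$.

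\begin{theo}\label{th2}
Let $V$ satisfy \eqref{assV}. Let $z\in\R^d$, $\alpha>0$ and $r_0\in(0,1]$ be such that
\be\label{thick}
\Delta V\ge\alpha\ \text{ in }B_{r_0}(z),\qquad |\Sigma\cap B_r(z)|\ge\alpha r^d\ \text{ for }0<r\le r_0 .
\ee
There is $C(V,d,\alpha,r_0)$ such that, if $\ell\le1/C$ and $1\le t\le\ell^{-2}$, the following holds with probability at least $1-Ce^{-t}$. For every $2\le R\le r_0/\ell$,
\be\label{oscb}
\osc_{B_R}\ \g*(\nu_N*\chi_1-\tilde\mu)\le C(t+\log R),
\ee
and for every ball $B_r(y)\subseteq B_{R/3}$ with $r^2\ge t+\log R$,
\be\label{discb}
|\nu_N(B_r(y))-\tilde\mu(B_r(y))|\le Cr^{d-1}\sqrt{t+\log R}.
\ee
\end{theo}

If $\Sigma$ is the closure of a Lipschitz domain on which $\Delta V>0$, then \eqref{thick} holds uniformly at all points of $\Sigma$, boundary included. If moreover $\partial\Sigma$ is $C^1$ near $z\in\partial\Sigma$, the set $K$ at $z$ can be taken to be the tangent half-space, see Remark~\ref{remK}.

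The deterministic core of Theorem~\ref{th1} is the following Liouville theorem. Solutions in a ball are always taken continuous up to the boundary.

\begin{theo}\label{th3}
Let $f\in C(\R^d)$ and $\Lambda\ge1$. Assume that for every $R\ge2$ there is a solution $U_R$ of \eqref{op1} in $B_R$ with
\be\label{almost}
\sup_{B_R}|f-U_R|\le\Lambda\log R .
\ee
Then there is a subpolynomial function $\omega$ for which at least one of the following holds.
\begin{itemize}
\item[(a)] There is a solution $U$ of \eqref{op1} in $\R^d$ with $|f(x)-U(x)|\le\omega(|x|)$ for all $x$.
\item[(b)] After a rotation, $f(x)\ge\frac14x_1^2-\omega(|x|)$, and the part of $f$ which is even in $x_1$ equals $\frac12x_1^2-\frac\tau2|x_1|+o(|x|)$ as $|x|\to\infty$, for some $\tau\ge0$.
\end{itemize}
\end{theo}

Several of our tools are borrowed. Averaging over the position of one particle goes back to an argument of Lieb, and was developed into the isotropic averaging method by Lebl\'e and by Thoma \cite{Th1,Th2}. For ground states, moving one particle was combined with an obstacle-type problem in \cite{LRY}. Linear statistics are bounded through the potential in \cite{CH}. The iteration from large to small scales is in the spirit of \cite{AL,AS2}. We apply the monotonicity formula of \cite{ACF} to directional derivatives as in \cite{CKS,EFW}. The thin obstacle problem appears as a second blow-up in \cite{FS}, and a second blow-down is used in the plane in \cite{SW}.

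Section~\ref{sec2} contains the basic probabilistic estimates. In Section~\ref{sec3} we compare the gas with the obstacle problem and prove Theorem~\ref{th2}. Theorem~\ref{th3} is proved in Section~\ref{sec4}, and the two parts of Theorem~\ref{th1} in Sections~\ref{sec5} and~\ref{sec6}.

\section{The rescaled potential and first properties}\label{sec2}

We write $\jb y=2+|y|$. Constants $c,C>0$ may change from line to line and never depend on $N$ or $\beta$. We drop the index $N$ when it is fixed, and set
\[
q=\frac1{N\ell^d}\le1,\qquad b=\beta\ell^2\ge1,\qquad \tilde V=\ell^{-2}V(z+\ell\,\cdot),\qquad\tilde\zeta=\ell^{-2}\zeta(z+\ell\,\cdot).
\]
Both $\nu=q\sum_i\delta_{y_i}$ and $\tilde\mu$ have mass $\ell^{-d}$. The total potential, and the potential felt by the $i$-th particle, are
\[
u=\tilde V+\g*\nu+c_*,\qquad u_i=u-q\,\g(\cdot-y_i).
\]
Except in Section~\ref{sec6}, the random constant $c_*$ is chosen so that $\int e^{-u}\jb y^{-d-2}dy=1$. This is possible because $u$ is bounded below by \eqref{assV}. If $b<\infty$, the law of $y_i$ given the other particles has density
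\be\label{cond}
f_i=\frac{e^{-bu_i}}{\int e^{-bu_i}},
\ee
which does not depend on $c_*$. If $b=\infty$, then $y_i$ minimizes $u_i$.

The kernel $k_s=\g-\g*\chi_s$ is integrable, positive in $B_s$ and zero outside. It is nondecreasing in $s$, and $k_2-k_1\ge c$ in $B_1$. Consider any pair $(u,\nu)$ with $\Delta u=a-\nu$, where $a$ is a continuous function and $\nu\ge0$ is a Radon measure. For the gas, $a=\Delta\tilde V$. We smear the charges by defining
\be\label{smear}
\hat\nu=\nu*\chi_1,\qquad \hat u=u-k_1*\nu=u*\chi_1-k_1*a,\qquad\bar u=u-k_2*\nu=u*\chi_2-k_2*a .
\ee
The functions $\hat u,\bar u$ are continuous, $\bar u\le\hat u\le u$, and $\Delta\hat u=a-\hat\nu$. For $t\ge1$, we call the pair \emph{$t$-tempered} if
\be\label{temp}
\int e^{-u}\jb y^{-d-2}dy\le1\qquad\text{and}\qquad\int e^{\bar u}\jb y^{-d-2}d\nu\le e^t .
\ee
This is a weak form of the Boltzmann law, according to which $\nu$ is proportional to $e^{-u}$.

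The next lemma is a simple version of the density bounds of \cite{Th1,Th2}. We prove it because we need it under a local assumption and uniformly in $q$ and $b$.

\begin{lem}\label{ldens}
If $\Delta\tilde V\le a_1$ in $B_{1/\ell}$, then $\E\,\nu(B_1(x))\le C(d,a_1)$ for $|x|\le1/(2\ell)$. If $\Delta\tilde V\le a_1$ in $\R^d$, this holds for all $x$.
\end{lem}

\begin{proof}
Let $n(x)=\E\,\nu(B_1(x))$ and suppose that $\Delta\tilde V\le a_1$ in $B_5(x)$. Let $A_i$ be the event that $q\,\#\{j\ne i:y_j\in B_1(x)\}\ge T$. Since $k_4\ge c$ in $B_2$, on $A_i$ we have
\[
u_i*\chi_4\le u_i+C-cT\quad\text{in }B_1(x).
\]
Take $T$ with $cT>C$. By Jensen's inequality, $f_i\le e^{C-cT}f_i*\chi_4$ in $B_1(x)$ on $A_i$. Hence
\[
\P\big(A_i\cap\{y_i\in B_1(x)\}\big)\le e^{C-cT}\,\P(y_i\in B_5(x)).
\]
If $b=\infty$ the left side is zero. All the $A_i$ occur when $\nu(B_1(x))>T+1$. Summing over $i$ and fixing $T$ large, we get
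\[
n(x)\le T+1+e^{C-cT}\,\E\,\nu(B_5(x))\le T+1+\tfrac12\sup_{B_5(x)}n .
\]
We iterate this $\lfloor1/(10\ell)\rfloor$ times and use $n\le\ell^{-d}$.
\end{proof}

\begin{lem}\label{ltemp}
If $\Delta\tilde V\le a_1$ in $B_{1/\ell}$, then $(u,\nu)$ is $t$-tempered with probability at least $1-C(d,a_1)e^{-t}$.
\end{lem}

\begin{proof}
We have $\bar u(y_i)\le u_i(y_i)+C$, because $\g*\chi_2\le\g$ and $q\le1$. We also have $u(y)\ge u_i(y)-\log(\jb{y_i}\jb y)$. With $\varphi=\jb\cdot^{-d-1}$, the normalization of $u$ gives
\[
J:=\int e^{\bar u}\jb y^{-d-2}d\nu\le Cq\sum_i\varphi(y_i)\int\varphi(y)\,e^{u_i(y_i)-u_i(y)}\,dy .
\]
If $b=\infty$ the exponential is at most $1$. Otherwise we use $e^s\le1+e^{bs}$ and the identity
\[
\E\Big[\varphi(y_i)\int\varphi(y)\,e^{b(u_i(y_i)-u_i(y))}dy\Big]
=\E\Big[\frac{\varphi(y_i)}{f_i(y_i)}\int\varphi f_i\Big]=\Big(\int\varphi\Big)\,\E\,\varphi(y_i),
\]
which follows by conditioning on the other particles. In both cases $\E J\le C\,\E\int\varphi\,d\nu$. This is bounded, by Lemma~\ref{ldens} in $B_{1/(2\ell)}$ and by $\nu(\R^d)=\ell^{-d}$ outside. Markov's inequality concludes the proof.
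\end{proof}

Bounds on the potential turn into bounds on the charge as follows.

\begin{lem}\label{ldisc}
Let $\Delta w=m-\hat\nu$ in $B_{3r}(y)$, where $0\le m\le a_1$, $|w|\le\Lambda\omega$ and $1\le\omega\le r^2$. Then
\[
\Big|\nu(B_r(y))-\int_{B_r(y)}m\Big|\le C(d,a_1,\Lambda)\sqrt\omega\,r^{d-1}.
\]
\end{lem}

\begin{proof}
Let $y=0$. Take a radial cutoff $\varphi$ equal to $1$ in $B_{r+1}$ and dropping to $0$ over a distance $\sqrt\omega/2$, so that $\|\Delta\varphi\|_{L^1}\le Cr^{d-1}/\sqrt\omega$. Then $\nu(B_r)\le\int\varphi\hat\nu=\int\varphi m-\int w\Delta\varphi$, which gives the upper bound. The lower bound is trivial if $r\le4\sqrt\omega$. Otherwise we use a similar cutoff supported in $B_{r-1}$.
\end{proof}

\section{Comparison with the obstacle problem}\label{sec3}

In this section a \emph{solution} is a function $U\ge0$ with $\Delta U=a\1_{\{U>0\}}$. Where $a\ge0$, Kato's inequality shows that $(U-W)_+$ and $(U-W)_-$ are subharmonic for any two solutions.

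\subsection{Local and global comparison}
As in \cite[Proposition 3.4]{AS}, we set aside the charge which sits at high potential. For a $t$-tempered pair, let $\nu_1$ be the restriction of $\nu$ to the closed set
\[
G=\{y:\ \bar u(y)\le t+(d+3)\log\jb y\},
\]
and let $\nu_2=\nu-\nu_1$. By \eqref{temp},
\be\label{nu2}
\int\jb y\,d\nu_2\le1,\qquad\text{hence}\qquad|\g*\hat\nu_2(x)|\le C\log\jb x .
\ee

\begin{lem}\label{lloc}
Let $(u,\nu)$ be $t$-tempered, let $R\ge2$ and assume $|a|\le a_1$ in $B_{R+5}$. With $C=C(d,a_1)$,
\be\label{lowup}
\bar u\ge-(d+2)\log\jb\cdot-C\ \text{ in }B_{R+3},\qquad \hat u\le C(t+\log R)\ \text{ on }\overline B_R\cap\supp\hat\nu_1 .
\ee
If also $a\ge0$ in $B_R$, there is a solution $U_R$ in $B_R$ with $\sup_{B_R}|\hat u-U_R|\le C(t+\log R)$.
\end{lem}

\begin{proof}
Jensen's inequality and \eqref{temp} give $e^{-u*\chi_2}\le C\jb\cdot^{d+2}$, which proves the first bound. In particular $u\ge-T$ in $B_{R+3}$, with $T=C\log R$. If $x\in\overline B_R\cap\supp\hat\nu_1$, there is $y\in G$ with $|x-y|\le1$. Since $B_1(x)\subseteq B_2(y)\subseteq B_{R+3}$,
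\be\label{harn}
u*\chi_1(x)+T\le2^d\big(u*\chi_2(y)+T\big),
\ee
and the second bound follows from \eqref{smear}.

Let $w=\hat u-\g*\hat\nu_2$, so that $\Delta w=a-\hat\nu_1$. For some $T'=C(t+\log R)$ we have $w\ge-T'$ in $\overline B_R$, and $\Delta w=a$ in $B_R\cap\{w>T'\}$. Let $U_R$ be the solution with boundary values $w+T'$. In $\{U_R>w+T'\}$ we have $U_R>0$, so $U_R-w$ is subharmonic there. In $\{U_R<w-T'\}$ we have $w>T'$, so $w-U_R$ is subharmonic there. By the maximum principle both sets are empty.
\end{proof}

At the largest scale the solution can be taken to be $\tilde\zeta$.

\begin{lem}\label{lglob}
Assume that $\ell<1$ and that the pair $(u,\nu)$ of the gas is $t$-tempered. Let $L\ge L_0(d,a_1)$ be such that $|\Delta\tilde V|\le a_1$ in $B_{L+6}$ and
\be\label{far}
\tilde\zeta(y)\ge t+(2d+6)\log\jb y\quad\text{for }|y|\ge L .
\ee
Then $\sup_{B_L}|\hat u-\tilde\zeta|\le C(d,a_1)(t+\log L)$.
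\end{lem}

\begin{proof}
We use the following form of the domination principle. Let $\sigma_1,\sigma_2\ge0$ be bounded, compactly supported, and of the same positive mass. Then $w=\g*(\sigma_1-\sigma_2)$ is bounded above by $m=\max_{\supp\sigma_1}w$. Indeed $w$ is bounded and $\nabla w=O(|x|^{-d})$, so
\[
\int|\nabla(w-m)_+|^2=\int(w-m)_+(\sigma_1-\sigma_2)\le0 .
\]

On $\supp\tilde\mu\subseteq B_L$ we have $\tilde\zeta=0$, and $\bar u\ge-(d+3)\log L$ by \eqref{lowup}. Taking $\sigma_1=\tilde\mu$ and $\sigma_2=\nu*\chi_2$, we find
\[
\hat u\ge\bar u\ge\tilde\zeta-(d+3)\log L\quad\text{in }\R^d .
\]
This is the lower bound, and with \eqref{far} it shows that $G\subseteq B_L$. Next let $\ep=\ell^d\nu_2(\R^d)<1$. The function $\g*(\hat\nu_2-\ep\tilde\mu)$ is $O(\log L)$ in $B_{L+1}$. By \eqref{lowup} and $\tilde\zeta\ge0$, the function
\[
\hat u-\tilde\zeta-\g*(\hat\nu_2-\ep\tilde\mu)=\g*\big(\hat\nu_1-(1-\ep)\tilde\mu\big)+\text{constant}
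\]
is at most $C(t+\log L)$ on $\supp\hat\nu_1$, and hence everywhere.
\end{proof}

\subsection{Decay and iteration}
Let $U,W$ be solutions in $B_R$ and $\vartheta<1$. We say that they \emph{contract in $B_R$ with ratio $\vartheta$} if
\be\label{contr}
\sup_{B_R}|U-W|\le\sqrt R\quad\Longrightarrow\quad\sup_{B_{R/2}}|U-W|\le\vartheta\sup_{B_R}|U-W| .
\ee

\begin{lem}\label{ldecay}
Let $R\ge1$, $a\ge\alpha$ in $B_R$ and $|\{U=0\}\cap B_{R/2}|\ge\alpha(R/2)^d$. Then $U$ and any other solution $W$ contract in $B_R$, with a ratio depending only on $d$ and $\alpha$.
\end{lem}

\begin{proof}
Let $w=|U-W|$, $S=\sup_{B_R}w\le R^2$ and $Z=\{U=0\}\cap B_{R/2}$. By Kato's inequality,
\[
\Delta w\ge a\1_{\{U=0<W\}}\ge\alpha R^{-2}\,w\1_Z .
\]
Thus $S-w$ is nonnegative and superharmonic. In $B_{R/2}$, the weak Harnack inequality gives $S-w\ge cR^{-d}\int_Z(S-w)$, and the lower bound on the Green function of $B_R$ gives $S-w\ge cR^{-d}\int_Zw$. Adding the two yields $S-w\ge cS$.
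\end{proof}

\begin{lem}\label{liter}
Let $t,\Lambda\ge1$, $L\ge2$ and $f\in C(\overline B_L)$. For $2\le R\le L$, let $U_R$ be a solution in $B_R$ with $|f-U_R|\le\Lambda(t+\log R)$. Let $W$ be a solution in $B_L$ with $|f-W|\le\Lambda(t+\log L)$. Assume that $U_R$ and $W$ contract in $B_R$ with ratio $\vartheta$ whenever $R_0\le R\le L$. Then
\[
\sup_{B_R}|f-W|\le C(\Lambda,\vartheta,R_0)(t+\log R)\qquad\text{for }2\le R\le L .
\]
\end{lem}

\begin{proof}
Let $S(R)=\sup_{B_R}|f-W|$ and $D=4\Lambda/(1-\vartheta)$. Choose $R_*=Ct^2\ge\max(R_0,4)$ so that for $R\ge R_*$,
\[
(D+\Lambda)(t+\log R)\le\sqrt R\qquad\text{and}\qquad2\Lambda(t+\log R)\ge D\log2 .
\]
If $R_*\le R\le L$ and $S(R)\le D(t+\log R)$, then \eqref{contr} gives
\[
S(R/2)\le(\vartheta D+2\Lambda)(t+\log R)=(D-2\Lambda)(t+\log R)\le D\big(t+\log(R/2)\big).
\]
So this bound propagates from $R=L$ along the radii $2^{-k}L$ until they fall below $R_*$. The other radii are covered because $S$ is monotone and $\log R_*\le Ct$.
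\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We work on the event of Lemma~\ref{ltemp}. By \eqref{thick}, $z$ belongs to the compact set $\Sigma$. Since $\zeta/\log|x|\to\infty$ and $t\le\ell^{-2}$, condition \eqref{far} holds with $L=A/\ell$ for some $A(V,d)\ge1$. For $\ell$ small, Lemma~\ref{lglob} applies. We can then use Lemma~\ref{liter} in the ball of radius $r_0/\ell$, with $f=\hat u$ and $W=\tilde\zeta$. The $U_R$ are given by Lemma~\ref{lloc}, and the contraction by Lemma~\ref{ldecay} with $U=\tilde\zeta$. This proves \eqref{oscb}, because $\hat u-\tilde\zeta$ and $\g*(\hat\nu-\tilde\mu)$ differ by a constant. Lemma~\ref{ldisc} then gives \eqref{discb}.
\end{proof}

\section{The Liouville theorem}\label{sec4}

We now prove Theorem~\ref{th3}. From here on, solutions are solutions of \eqref{op1}, and a global solution is one defined in $\R^d$. In this section constants may depend on $f$.

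\subsection{Known results}
We use the following facts, for which we refer to \cite{Ca,PSU} and \cite[Section 2]{EFW}. A solution in $B_R$ satisfies
\be\label{c11}
\sup_{B_{R/2}}\big(R^{-2}U+|D^2U|\big)\le C\big(1+R^{-2}U(0)\big).
\ee
If $U(x)>0$ and $B_s(x)\subseteq B_R$, then $\sup_{B_s(x)}U\ge s^2/(2d)$. Locally uniform limits of solutions are solutions. At a point where the contact set has positive density, every blow-up is $0$ or of the form $\frac12(x\cdot e)_+^2$. Global solutions are convex, and those whose contact set has empty interior are quadratic polynomials. The others are described by \cite[Theorem 1.1]{EFW}:
\begin{quote}
\emph{If the contact set of a nonzero global solution has nonempty interior, then it is an ellipsoid, a cylinder over an ellipsoid, or a paraboloid in the sense of \eqref{parab}.}
\end{quote}
A global solution is invariant along any line contained in its contact set \cite[Lemma 2.7]{EFW}.

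For a unit vector $e$ and a solution $U$, the functions $(\partial_eU)_\pm$ are subharmonic. By \cite{ACF}, see also \cite[Lemma 2.12]{EFW}, $\Phi(\partial_eU,r)$ is then nondecreasing in $r$, where
\[
\Phi(w,r)=\frac1{r^4}\int_{B_r}\frac{|\nabla w_+|^2}{|x|^{d-2}}\int_{B_r}\frac{|\nabla w_-|^2}{|x|^{d-2}} .
\]

Finally let $\Pi=\{x_1=0\}$. A \emph{Signorini solution} is a continuous superharmonic function $s$ which is nonnegative on $\Pi$ and harmonic outside $\Pi\cap\{s=0\}$. Its odd part in $x_1$ is harmonic, its even part is a Signorini solution, and $|s|$ is subharmonic. Bounded sequences of such solutions have subsequences converging locally uniformly to a solution. Put
\[
H(r;w)=\Big(\fint_{\partial B_r}w^2\Big)^{1/2}.
\]
The following is found in \cite{ACS} and \cite[Chapter 9]{PSU}.
\begin{itemize}
\item[(S1)] For $s\not\equiv0$, $\log H(r;s)$ is a convex function of $\log r$, and it is affine only if $s$ is homogeneous. Its limiting slope at $r=0$ is the degree of a nonzero homogeneous solution.
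\item[(S2)] There is no nonzero homogeneous solution with degree in $(\frac32,2)$. Those of degree $2$ are harmonic polynomials. The even ones of degree $1$ are the nonpositive multiples of $|x_1|$.
\end{itemize}

\subsection{The blow-down}
By \eqref{almost} and \eqref{c11}, every sequence $R\to\infty$ has a subsequence along which $R^{-2}f(R\,\cdot)$ converges locally uniformly to a global solution vanishing at $0$. We call these limits blow-downs. For $r\ge1$, set
\[
\phi_e(r)=\Phi(\partial_eU_{4r},r).
\]

\begin{lem}\label{lblow}
The limit $\phi_e(\infty)$ exists, and
\be\label{acfrate}
\phi_e(r)\le\phi_e(\infty)+Cr^{-1/3}.
\ee
Moreover, either every blow-down vanishes on a half-space whose boundary contains $0$, or
\be\label{poly}
f=p+o(|x|^2),\qquad p(x)=\tfrac12x\cdot Ax,\quad A\ge0,\quad\operatorname{tr}A=1 .
\ee
In the second case $\phi_e(\infty)=c(d)|Ae|^4$.
\end{lem}

\begin{proof}
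Let $U,W$ be solutions in $B_2$ with bounded $C^{1,1}$ norms and $|U-W|\le\eta$, with $\eta$ small. We claim that
\be\label{stab}
|\Phi(\partial_eU,1)-\Phi(\partial_eW,1)|\le C\eta^{1/4}.
\ee
The function $w=\partial_eU$ is Lipschitz and harmonic where it does not vanish, so $\Delta(w_\pm^2)=2|\nabla w_\pm|^2$. Let $\xi$ be a standard radial cutoff supported in $B_1\setminus B_\ep$ and equal to $1$ in $B_{1-\ep}\setminus B_{2\ep}$. Then
\[
\int_{B_1}\frac{|\nabla w_\pm|^2}{|x|^{d-2}}=\frac12\int w_\pm^2\,\Delta\big(\xi|x|^{2-d}\big)+O(\ep),\qquad\big\|\Delta\big(\xi|x|^{2-d}\big)\big\|_{L^1}\le\frac C\ep .
\]
The same holds for $W$, and $|\nabla(U-W)|\le C\eta^{1/2}$ in $B_1$ by interpolation. Taking $\ep=\eta^{1/4}$ proves \eqref{stab}.

For $r\le r'\le2r$ we apply \eqref{stab} to the rescalings of $U_{4r}$ and $U_{4r'}$, with $\eta=Cr^{-2}\log(2r)$. By monotonicity,
\[
\phi_e(r)\le\Phi(\partial_eU_{4r'},r)+Cr^{-1/3}\le\phi_e(r')+Cr^{-1/3}.
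\]
Summing over dyadic scales extends the inequality between the outer terms to all $r'\ge r$. As $\phi_e$ is bounded, it converges and \eqref{acfrate} holds. By \eqref{stab}, every blow-down $U$ satisfies $\Phi(\partial_eU,r)=\phi_e(\infty)$ for all $r>0$.

Suppose that $\phi_e(\infty)=0$ for every $e$. Then each directional derivative of a blow-down $U$ has a sign. If $\xi_0=\nabla U(x_0)\ne0$ and $e\perp\xi_0$, then $U$ is nondecreasing along $\pm e+\ep\xi_0$ for all $\ep>0$, so $\partial_eU=0$. Thus $U$ is a monotone function of one variable. Since $U\ge0=U(0)$, it vanishes on a half-space whose boundary contains $0$.

Suppose instead that $\phi_e(\infty)>0$ for some $e$. If the convex contact set of a blow-down $U$ had nonempty interior, it would have positive density at $0$. The form of the blow-ups and \eqref{stab} would then give $\Phi(\partial_eU,0+)=0$, which is false. Hence $U=\frac12x\cdot Ax$. The values $\phi_e(\infty)=c(d)|Ae|^4$ determine $A\ge0$, so the blow-down is unique.
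\end{proof}

In the first case of Lemma~\ref{lblow}, weak convergence of the Laplacians gives $|\{U_R=0\}\cap B_{R/2}|\ge\frac14|B_{R/2}|$ for large $R$. By Lemma~\ref{ldecay} we then have the following property:
\be\label{allcontr}
\begin{gathered}
\text{there are $\vartheta<1$ and $R_0$ such that, for $R\ge R_0$,}\\
\text{$U_R$ and any other solution contract in $B_R$ with ratio $\vartheta$.}
\end{gathered}
\ee
Whenever \eqref{allcontr} holds, Lemma~\ref{liter} with $W=U_L$ gives $|f-U_L|\le C\log R$ in $B_R$ for $2\le R\le L$. Letting $L\to\infty$ along a subsequence proves alternative (a), with a logarithmic $\omega$. It remains to consider \eqref{poly}.

\subsection{The case of rank at least two}
Here the contact sets are too thin to damp the errors. A difference of solutions is nearly harmonic, and its mean does not decay from one scale to the next. We control the mean by shooting from the largest scale.

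\smallskip
\emph{Step 1: one scale.} Let $U_j,W_j$ be solutions in $B_1$ which converge uniformly to $p$, and let $w_j=(W_j-U_j)/S_j$, where $S_j>0$ and $S_j\ge\sup|W_j-U_j|$. The $w_j$ are harmonic outside shrinking neighborhoods of $\ker A$. This subspace has codimension at least two, so it is removable for bounded harmonic functions. Hence a subsequence converges in $L^1(B_1)$ to a harmonic function $w$ with $|w|\le1$. Since $|w_j|$ is subharmonic, for $\lambda\le\frac14$,
\[
\limsup_j\ \sup_{B_\lambda}|w_j|\le\sup_{B_{2\lambda}}|w|\le|w(0)|+C(d)\lambda .
\]
Also, the means of $w_j$ over $B_1$ and over $B_\lambda$ both tend to $w(0)$. Fix $\lambda$ with $C(d)\lambda<\frac18$, and set
\[
r_k=\lambda^{-k},\qquad m_k(W)=\fint_{B_{r_k}}(W-f),\qquad S_k(W)=\sup_{B_{r_k}}|W-f| .
\]
We apply the above to the rescalings of $U_{r_k}$ and $W$, and use \eqref{almost} and \eqref{poly}. This provides $\delta_k\to0$ such that, for large $k$, every solution $W$ in $B_{r_k}$ with $S_k(W)\le r_k$ satisfies
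\[
|m_k-m_{k-1}|\le\delta_kS_k+Ck,\qquad S_{k-1}\le|m_{k-1}|+\tfrac18S_k+Ck .
\]
Let $\ep_k=\min(1,8\delta_k+k^{-1/2})$ and $\psi_k=\prod_{j\le k}(1+\ep_j)$. Then $\psi_k\ge e^{c\sqrt k}$ and $\log\psi_k=o(k)$. Since $\psi_k-\psi_{k-1}\ge\frac12\ep_k\psi_k$ and $\psi_k\le2\psi_{k-1}$, there is $k_0$ such that for $k>k_0$,
\be\label{onestep}
S_k\le\psi_k\quad\Longrightarrow\quad|m_k-m_{k-1}|\le\tfrac12(\psi_k-\psi_{k-1}),\quad S_{k-1}\le|m_{k-1}|+\tfrac12\psi_{k-1}.
\ee

\smallskip
\emph{Step 2: shooting.} Let $n$ be large. For $|s|\le\frac34$, let $W^s$ be the solution in $B_{r_n}$ with boundary values $(U_{r_n}+s\psi_n)_+$. By the maximum principle, $W^s$ is continuous and nondecreasing in $s$, and $|W^s-U_{r_n}|\le\frac34\psi_n$. So $S_n(W^s)\le\psi_n$.

For $s=\pm\frac34$, the functions $\psi_n^{-1}(W^s-U_{r_n})(r_n\cdot)$ are harmonic, and equal to $s$ on $\partial B_1$, outside shrinking neighborhoods of $\ker A$. Their limit as $n\to\infty$ is thus a bounded harmonic function with boundary value $s$ almost everywhere, that is, the constant $s$. Hence $\pm m_n(W^{\pm3/4})\ge\frac12\psi_n$ for large $n$.

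We construct, by downward induction on $k=n,\dots,k_0$, closed intervals $I_k$ such that
\begin{itemize}
\item $S_j(W^s)\le\psi_j$ for all $s\in I_k$ and $k\le j\le n$;
\item $m_k(W^s)$ takes every value in $[-\frac12\psi_k,\frac12\psi_k]$ as $s$ ranges over $I_k$.
\end{itemize}
We start from $I_n=[-\frac34,\frac34]$. Given $I_k$, the first inequality in \eqref{onestep} and continuity show that $m_{k-1}(W^s)$ takes every value in $[-\frac12\psi_{k-1},\frac12\psi_{k-1}]$ on $I_k$. Let
\[
I_{k-1}=\{s\in I_k:\ |m_{k-1}(W^s)|\le\tfrac12\psi_{k-1}\}.
\]
This is an interval by monotonicity, and $S_{k-1}\le\psi_{k-1}$ on it by the second inequality in \eqref{onestep}.

Any $s\in I_{k_0}$ gives a solution in $B_{r_n}$ with $S_k\le\psi_k$ for $k_0\le k\le n$. Letting $n\to\infty$ along a subsequence, we obtain a global solution with $S_k\le\psi_k$ for all $k\ge k_0$. Since $\psi_k=r_k^{o(1)}$, alternative (a) holds.

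\subsection{The case of rank one}
After a rotation $p=\frac12x_1^2$. We set
\[
v=f-p,\qquad v_R=U_R-p,\qquad h(R)=\sup_{B_R}|v|+\Lambda\log R .
\]
Then $h$ is continuous and increasing, $h(R)=o(R^2)$, and $|v_R|\le h(R)$ in $B_R$.

\smallskip
\emph{Step 1: approximation by Signorini solutions.} The function $v_R$ is superharmonic, and nonnegative on $\Pi$. In each half-ball we compare it with the harmonic function equal to $0$ on $\Pi$ and to $-h(R)$ on $\partial B_R$. Recalling that $v_R=-\frac12x_1^2$ on $\{U_R=0\}$, we get
\be\label{flat}
v_R\ge-C\frac{h(R)}R|x_1|\ \text{ in }\overline B_{R/2},\qquad\{U_R=0\}\cap\overline B_{R/2}\subseteq\Big\{|x_1|\le C\frac{h(R)}R\Big\}.
\ee
Let $s_R$ be the Signorini solution in $B_{R/2}$ with boundary values $v_R$. Since $v_R$ is a supersolution, $s_R\le v_R$. By the maximum principle in the half-balls, $s_R$ also satisfies the first bound in \eqref{flat}. Hence $v_R-s_R\le Ch(R)^2/R^2$ on $\{U_R=0\}$. Elsewhere $v_R-s_R$ is subharmonic, so
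\be\label{sig}
\sup_{B_{R/2}}|v-s_R|\le\Lambda\log R+C\frac{h(R)^2}{R^2}.
\ee

\smallskip
\emph{Step 2: $h(R)=O(R^{\gamma_0})$ with $\gamma_0=2-\frac1{20}$.} Suppose not. We select P\'olya peaks of $h$. Take $r_j'\to\infty$ such that $h(r)/r^{\gamma_0}$ attains its maximum over $[2,r_j']$ at $r_j'$, and let $r_j$ maximize $h(r)/r^2$ over $[r_j',\infty)$. Then
\[
h(r_j)\ge cr_j^{\gamma_0},\qquad h(\theta r_j)\le\max(\theta^{\gamma_0},\theta^2)\,h(r_j)\quad\text{whenever }\theta r_j\ge2 .
\]
By \eqref{sig}, a subsequence of $v(r_j\cdot)/h(r_j)$ converges locally uniformly to a Signorini solution $s$ in $\R^d$, with $\sup_{B_1}|s|=1$ and $|s|\le\max(|x|^{\gamma_0},|x|^2)$. By (S1) and (S2), $s$ is a homogeneous harmonic polynomial of degree $2$. It cannot depend on $x_1$ alone, so $\partial_es$ is a nonzero linear function for some unit vector $e\in\Pi$.

The superharmonic functions $v_{4r_j}(r_j\cdot)/h(r_j)$ also converge uniformly to $s$ in $B_2$, so their gradients converge in $L^1(B_1)$. As $\partial_eU_R=\partial_ev_R$, lower semicontinuity of the two integrals in $\Phi$ gives, for large $j$,
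\[
\phi_e(r_j)\ge c\,\big(h(r_j)/r_j^2\big)^4\ge cr_j^{-1/5}.
\]
But $\phi_e(\infty)=0$ because $Ae=0$. This contradicts \eqref{acfrate}.

\smallskip
\emph{Step 3: the growth rate.} Let
\[
\gamma=\max\Big(1,\ \limsup_{R\to\infty}\frac{\log h(R)}{\log R}\Big)\in[1,2),
\]
and fix $\gamma'\in(2\gamma-2,\gamma)$. The right side of \eqref{sig} is $O(R^{\gamma'-\ep})$ for some $\ep>0$. Let $w$ be either $v$ or its even part, and put
\[
F_k=H(2^k;w)+2^{k\gamma'},\qquad n_k=\log_2(F_{k+1}/F_k).
\]
Replacing $w$ by $s_{2^{k+3}}$, or by its even part, changes $F_{k-1},F_k,F_{k+1}$ by factors $1+O(2^{-\ep k})$. A sum of log-convex sequences is log-convex, so (S1) gives $n_k\ge n_{k-1}-C2^{-\ep k}$. It follows that
\be\label{slopes}
n_k\to n_\infty=\lim_{k\to\infty}\frac{\log_2F_k}k\le\gamma,\qquad n_k\le n_\infty+C2^{-\ep k}.
\ee

\smallskip
\emph{Step 4: the case $\gamma=1$.} By \eqref{flat} and \eqref{almost},
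\[
f\ge\tfrac14x_1^2-C\big(h(R)/R\big)^2-\Lambda\log R\quad\text{in }B_{R/2},
\]
which is the first assertion of (b). Let $w$ be the even part of $v$. By \eqref{slopes}, $2^{-k}F_k$, and hence $2^{-k}H(2^k;w)$, has a finite limit $H_\infty\ge0$. By \eqref{sig} and the subharmonicity of the modulus of a Signorini solution, the functions $2^{-k}w(2^k\cdot)$ are locally bounded and precompact. Each limit is an even Signorini solution $s$ with $H(2^j;s)=2^jH_\infty$ for all $j\in\mathbb Z$. By (S1) and (S2), $s=-\frac\tau2|x_1|$, where $\tau\ge0$ is determined by $H_\infty$. This proves (b).

\smallskip
\emph{Step 5: the case $\gamma>1$.} We show that \eqref{allcontr} holds, which gives (a). Take $w=v$ in Step 3. Since $|v_R|$ is subharmonic,
\[
h(R/2)\le CH(R;v)+C\log R,\qquad H(R;v)\le h(R).
\]
Therefore $n_\infty=\gamma$. Consequently $H(2^{k+1};v)/H(2^k;v)\to2^\gamma$, the function $h$ is comparable to $H(2^k;v)$ on $[2^k,2^{k+1}]$ for large $k$, and $h(R)=R^{\gamma+o(1)}$. By \eqref{sig} and (S1), the functions $v(R\,\cdot)/h(R)$ are precompact as $R\to\infty$, and their limits are nonzero and homogeneous of degree $\gamma$. As $1<\gamma<2$, no limit is harmonic in $B_{1/4}$.

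Let $W$ be any solution in $B_R$ with $|W-U_R|\le\sqrt R$, for instance $U_R$ itself, and let $Z=\{W=0\}\cap\overline B_{R/4}$. The functions $(W-p)(R\,\cdot)/h(R)$ have the same limits in $B_1$ as above, and $-\Delta(W-p)=\1_{\{W=0\}}$. So for large $R$, uniformly in $W$,
\[
|Z|\ge c\,h(R)R^{d-2},\qquad Z\subseteq\{|x_1|\le Ch(R)/R\},
\]
where the inclusion is proved like \eqref{flat}. Let $P$ be the Green potential of $h(R)^{-1}\1_Z$ in $B_R$. The first property gives $P\ge c$ in $B_{R/2}$. The second gives $P\le C_1$ in $B_R$, since the Green function has integral at most $CR$ over any hyperplane. By the maximum principle in $B_R\setminus Z$, a continuous subharmonic function with values in $[0,S]$ which vanishes on $Z$ is at most $S(1-P/C_1)$. We apply this to $(W-U_R)_+$, which vanishes on $\{W=0\}$, and to $(U_R-W)_+$, which vanishes on $\{U_R=0\}$. This proves \eqref{allcontr} and completes the proof of Theorem~\ref{th3}. \qed

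\section{Classification of the limits}\label{sec5}

We need a lower bound on global solutions. By Blaschke's rolling theorem, an ellipsoid or a paraboloid whose principal curvatures are at most $1/s_0$ can be written $S+\overline B_{s_0}$, with $S$ closed and convex.

\begin{lem}\label{lgrow}
Let $U$ be a global solution with contact set $K=S+\overline B_{s_0}$, where $S$ is nonempty, closed and convex. Then $U(x)\ge\frac{s_0}{32d}\dist(x,K)$ whenever $\dist(x,K)\ge s_0$.
\end{lem}

\begin{proof}
By scaling, and by convexity along normal rays, we may assume $s_0=1$ and $\dist(x,K)=1$. Take the point of $S$ nearest to $x$ as the origin, so that $x=2e$ with $|e|=1$ and $B_1\subseteq K\subseteq\{y\cdot e\le1\}$. The ball $\frac34x+\frac14B_1$ does not meet $K$, so $\Delta U=1$ in it. The mean of $U$ on its boundary is therefore at least $\frac1{32d}$. By convexity, $U\le U(x)$ on this ball.
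\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}\,(1)]
\emph{Step 1: the limiting potential.} Tightness follows from Lemma~\ref{ldens}. By Skorokhod's theorem we may assume that $\nu_N\to\nu$ almost surely along the subsequence. Note that $u_N$ is a function of $\nu_N$. By Lemma~\ref{ltemp}, the probability that $(u_N,\nu_N)$ is $t$-tempered for infinitely many $N$ is at least $1-Ce^{-t}$. So almost surely this happens for some $t$. We fix such an outcome and keep only these $N$.

By \eqref{lowup} the $u_N$ are locally uniformly bounded below, and on every ball $\Delta u_N\le a_1$ for large $N$. By the compactness of superharmonic functions, a subsequence either tends to $+\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to some $u$. In the first case $\bar u_N\to+\infty$, so \eqref{temp} forces $\nu=0$ and we take $K=\{0\}$.

In the second case $\Delta u=a_0-\nu$, and $\hat u_N\to\hat u$, $\bar u_N\to\bar u$ locally uniformly by \eqref{smear}. By lower semicontinuity $(u,\nu)$ is $t$-tempered. Lemma~\ref{lloc} shows that $f=\hat u/a_0$ satisfies \eqref{almost}, and that
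\be\label{onsupp}
f\le C\log\jb\cdot\quad\text{on }\supp\nu_1,\qquad\nu_2(\R^d)\le1 .
\ee
We apply Theorem~\ref{th3}. Below, $\omega$ denotes a subpolynomial function which may increase from line to line.

\smallskip
\emph{Step 2: thick limits.} Suppose that (a) holds and that $K=\{U=0\}$ is $\R^d$ or a paraboloid. By Lemma~\ref{lgrow},
\be\label{lowf}
f(x)\ge c\dist(x,K)-\omega(|x|).
\ee
Together with \eqref{onsupp} this gives \eqref{conf}. Lemma~\ref{ldisc} with $w=\hat u-a_0U$ gives \eqref{fill}.

\smallskip
\emph{Step 3: thin limits.} Otherwise, by \cite{EFW}, either (b) holds, or (a) holds and $U$ is a nonnegative quadratic polynomial or has an ellipsoid or a cylinder over an ellipsoid as contact set. Such a $U$ is invariant along a proper linear subspace $K$, and is convex and coercive on $K^\perp$. In case (b) we take $K=\Pi$. In all these cases \eqref{lowf} holds, and hence so does \eqref{conf}. By \eqref{lowf} and \eqref{almost}, the set $\{U_{3R}=0\}$ lies within $\omega(R)$ of $K$. It thus meets a ball of radius $r$ in a set of measure at most $C\omega(R)r^{d-1}$. Lemma~\ref{ldisc} with $w=\hat u-a_0U_{3R}$ gives \eqref{fill}.

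Finally let $K$ be a hyperplane, say $K=\Pi$. If it arises from (a), then $U$ is a function of $x_1$ of the form $\frac12(|x_1-c|-\frac\tau2)_+^2$ plus a constant. So (b) holds in any case. Taking Laplacians in (b), we obtain \eqref{surf} with $\sigma=a_0\tau$ for the symmetrization of $\hat\nu$ in $x_1$, and hence for that of $\nu$. Since $\nu\ge0$, its rescalings are locally bounded and their limits are carried by $\Pi$. These limits equal their symmetrizations, which proves \eqref{surf}.
\end{proof}

\begin{remark}\label{remK}\rm
Suppose in addition that $\tilde\zeta_N\to a_0U$ locally uniformly, where $U$ is a global solution and $K=\{U=0\}$ is a paraboloid or $\R^d$. Suppose also that there are $R_N\to\infty$ such that, for each $t\ge1$ and all large $N$,
\be\label{ident}
\P\Big(\osc_{B_R}\,(\hat u_N-\tilde\zeta_N)\le C(t+\log R)\ \text{ for all }2\le R\le R_N\Big)\ge1-Ce^{-t}.
\ee
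Then \eqref{conf} and \eqref{fill} hold almost surely with this $K$. Indeed, we may add the event in \eqref{ident} to the one used in Step 1. For large $R$ the set $K\cap B_R$ contains a ball of radius $c\sqrt R$, so Lemma~\ref{ldisc} excludes $\nu=0$. In the limit we get $\hat u-a_0U=O(\log\jb\cdot)$, and Step 2 applies.

For example, let $\Sigma$ be bounded by a $C^1$ hypersurface near $z\in\partial\Sigma$, with outer normal $e$ at $z$, and let $\Delta V(z)>0$. Then $\tilde\zeta_N\to\frac12\Delta V(z)(y\cdot e)_+^2$, and \eqref{ident} is given by Theorem~\ref{th2}.
\end{remark}

\section{Quadratic potentials and barrier argument}\label{sec6}

We now prove Theorem~\ref{th1}\,(2). After a rigid motion of the rescaled variables, $K$ is the set \eqref{parab}. For real $j\ge1$ consider the ellipsoids
\[
E_j=\big\{y:\ Q(y_1,\dots,y_{d-1})+|y|^2/j\le y_d\big\}\subseteq\overline B_j .
\]
They contain $0$, increase with $j$, and exhaust the interior of $K$. Their principal curvatures are at most $1/s_0:=2\lambda_Q+2$, where $\lambda_Q$ is the largest eigenvalue of $Q$. For large $N$ we choose $j=j_N\to\infty$ so that $E=E_j$ has volume $\ell^{-d}$.

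It is classical that $-\g*\1_E$ agrees in $E$ with a strictly convex quadratic polynomial $\tilde V$, and that $U_E=\tilde V+\g*\1_E$ is a global solution with contact set $E$, see \cite{EFW} and the references there. We take $V_N=\ell^2\tilde V(\cdot/\ell)$. Then $\Delta V_N=1$, $\tilde\mu=\1_E$ and $\tilde\zeta=U_E$. By \eqref{c11} the $U_E$ are precompact. Their limits vanish on $K$ and have Laplacian $\1_{K^c}$, so by unique continuation there is only one, and its contact set is $K$. By Remark~\ref{remK} it suffices to prove \eqref{ident}. Constants may now depend on $Q$.

\subsection{Dimension two}
Fix $t$ and work on the event of Lemma~\ref{ltemp}. By Lemma~\ref{lgrow}, condition \eqref{far} holds with $L=2j$ for large $N$, so Lemma~\ref{lglob} applies.

Let $R_0\le R\le j/2$, with $R_0$ large, and let $I=\{0\}\times[R/4,R/2]$. The ellipse $E$ contains the discs of radius $c\sqrt R$ centered on $I$. If $W$ is a solution in $B_R$ with $|W-U_E|\le\sqrt R$, then $W\le\sqrt R$ on these discs. The nondegeneracy bound recalled after \eqref{c11} forces $W=0$ on $I$. So the subharmonic function $|W-U_E|$ vanishes on $I$. The harmonic measure of $I$ in $B_R\setminus I$ is at least a universal constant on $B_{R/2}$. Hence $W$ and $U_E$ contract in $B_R$, and Lemma~\ref{liter} gives \eqref{ident} with $R_N=j/2$.

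\subsection{Dimension three and higher}
Here contraction may fail, and an error of size $\log N$ in the potential could push the tip of the gas to infinity. We therefore prove a bound with no loss in $N$. Let $M=\ell^{-d}=qN$. Since \eqref{ident} does not involve $c_*$, we may choose this constant anew so that
\[
\int e^{-bu}=M\quad\text{if }b<\infty,\qquad\min u=0\quad\text{if }b=\infty .
\]

\emph{Step 1.} We claim that for every $x\in\R^d$,
\be\label{unif}
\E\int_{B_1(x)}e^{-u}\,dy+\E\int_{B_1(x)}e^{\bar u}\,d\nu\le C .
\ee
Recall that $\bar u(y_i)\le u_i(y_i)+C$, and that $\E\,\nu(B_1(x))\le C$ by Lemma~\ref{ldens}. Since $\g>0$ we have $u_i\le u$. If $b=\infty$, then $u\ge0$ and $u_i(y_i)=\min u_i\le0$, and the claim follows.

Let $b<\infty$. Outside $B_1(y_i)$ we have $u_i\ge u-C$. For $y\in B_1(y_i)$, the inequality $\Delta u_i\le1$ and Jensen's inequality bound $e^{-bu_i(y)}$ by $e^{Cb}$ times the mean of $e^{-bu_i}$ on $B_3(y)\setminus B_2(y)$. This annulus does not meet $B_1(y_i)$. Therefore
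\[
M\le\int e^{-bu_i}\le e^{Cb}M .
\]
By \eqref{cond} it follows that $e^{-bu}\le e^{Cb}Mf_i$ and $e^{bu_i}\le1/(Mf_i)$. Averaging over $i$, we get
\[
\E\int_{B_1(x)}e^{-b(u+C)}\le\E\,\nu(B_1(x)),\qquad\E\Big[q\sum_i\1_{B_1(x)}(y_i)\,e^{bu_i(y_i)}\Big]\le|B_1| .
\]
The claim follows from $e^s\le1+e^{bs}$.

\smallskip
\emph{Step 2.} We deduce that, with $\kappa=2^{-d-2}$,
\be\label{unif2}
\E\,e^{-\kappa\hat u(x)}+\E\big[e^{\kappa\hat u(x)}\hat\nu(x)\big]\le C .
\ee
Let $T=C_0+\sup_{B_3(x)}u_-$, with $C_0(d)$ large. Since $u\ge u*\chi_1-C$, Jensen's inequality gives $e^T\le C+C\int_{B_4(x)}e^{-u}$, so $\E e^T\le C$. We have $\hat u(x)\ge\bar u(x)\ge-T$, which bounds the first term. Using $k_2-k_1\ge c$ in $B_1$, and arguing as in \eqref{harn}, we also have
\[
\hat\nu(x)\le C\big(\hat u(x)-\bar u(x)\big)\le C\big(\hat u(x)+T\big),\qquad\hat u(x)\le2^d\big(\bar u(y)+T\big)\ \text{ for }y\in B_1(x).
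\]
If $\hat u(x)\le2^{d+1}T$, the first inequality gives $e^{\kappa\hat u(x)}\hat\nu(x)\le Ce^T$. Otherwise the second gives $\kappa\hat u(x)\le\bar u$ in $B_1(x)$, and then $e^{\kappa\hat u(x)}\hat\nu(x)\le C\int_{B_1(x)}e^{\bar u}d\nu$. So \eqref{unif2} follows from \eqref{unif}.

\smallskip
\emph{Step 3: a differential inequality.} Let $w=\hat u-U_E=\g*(\hat\nu-\1_E)+c_*$ and
\[
F(x)=\E\cosh(\kappa w(x)).
\]
For fixed $N$ and $\beta$, the constant $c_*$ is bounded uniformly over configurations: from above because $\g>0$, and from below by Jensen's inequality in $B_1$. Hence $w$, $\nabla w$, $\Delta w$ and $\|\nabla w\|_{L^2}$ are also bounded uniformly over configurations. For each configuration $\nabla w=O(|x|^{-d})$. It follows that $F$ has a limit at infinity, and that $\Delta F$ is integrable with $\int\Delta F=0$.

Now $\Delta\cosh(\kappa w)\ge\kappa\sinh(\kappa w)(\1_E-\hat\nu)$. On $E$ we have $\sinh(\kappa w)=\cosh(\kappa w)-e^{-\kappa\hat u}$, and everywhere $\sinh(\kappa w)\le e^{\kappa\hat u}e^{-\kappa U_E}$. By \eqref{unif2},
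\be\label{subF}
\Delta F\ge\kappa\1_EF-C_1e^{-\kappa U_E}.
\ee

\emph{Step 4: the barrier.} Write $E=S+\overline B_{s_0}$ and $\delta=\dist(\cdot,S)/s_0$, so that $E=\{\delta\le1\}$. Define $\theta$ by $\theta(0)=0$ and $\theta'(s)=\min(s,s^{-d-1})$. Then $0\le\theta\le1$ and $\theta(\delta)\in C^{1,1}$. Since $0\le\Delta\dist(\cdot,S)\le(d-1)/\dist(\cdot,S)$ outside $S$,
\[
\Delta\theta(\delta)\le ds_0^{-2}\ \text{ in }E,\qquad\Delta\theta(\delta)\le-2s_0^{-2}\delta^{-d-2}\ \text{ outside }E .
\]
By Lemma~\ref{lgrow}, $e^{-\kappa U_E}\le C\delta^{-d-2}$ outside $E$. Choosing first $C_2$ and then $C_3$ large, independently of $N$, we see from \eqref{subF} that
\[
D:=F-C_2\,\theta(\delta)-C_3\qquad\text{satisfies}\qquad\Delta D\ge\kappa\1_ED .
\]
The function $D$ has a limit at infinity, is subharmonic outside $E$, and $\int\Delta D=0$. Its flux through large spheres is therefore nonpositive, so its means on these spheres decrease to that limit. Hence $D$ attains its maximum. If this maximum were positive, the subharmonic function $D_+$ would be a positive constant, contradicting the inequality in $E$. Thus $D\le0$, that is,
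\[
\sup_{x\in\R^d}\E\cosh(\kappa w(x))\le C .
\]

\emph{Step 5: conclusion.} By Markov's inequality, $\int e^{\kappa|w|}\jb x^{-d-1}dx\le e^t$ with probability at least $1-Ce^{-t}$. On this event, Jensen's inequality gives
\[
\int_{B_4(x)}|w|\le C(t+\log\jb x)\qquad\text{for all }x .
\]
Testing $\Delta w=\1_E-\hat\nu$ against a cutoff equal to $1$ in $B_3(x)$ gives the same bound for $\nu(B_2(x))$, and hence for $\sup_{B_1(x)}|\Delta w|$. The interior estimate for the Laplacian yields $|w(x)|\le C(t+\log\jb x)$ for all $x$. This proves \eqref{ident} and completes the proof of Theorem~\ref{th1}. \qed

\end{document}
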